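\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\msc}{m_{\rm sc}}

\title{Global Modes and Spectral Rigidity in the SYK Model\\ at Large Interaction Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the global modes of the SYK spectrum are its only large departure from random matrix behavior. We take Gaussian couplings, $N\equiv2\pmod4$ Majorana fermions, one parity sector of dimension $D$, and an even interaction order $p\le N/2$ that grows with $N$. For $p\ge N^{5/6}\log N$ we prove that, with overwhelming probability, the coarse grained spectrum of a single realization locates every bulk level to within $D^{o(1)}$ mean spacings. The coarse grained spectrum is fixed by $D^{o(1)}$ moments, far fewer than there are couplings. For $p\ge N^{3/4}\log N$ we also prove a local semicircle law down to the scale $D^{-1+o(1)}$, and the GUE law for a bulk level spacing. The proof descends through the energy scales, reusing the same couplings at each one, in a frame that moves with the global modes. Fixed $p$ and the double scaled limit are not covered.
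\end{abstract}

\section{Introduction}

The spectrum of the Sachdev-Ye-Kitaev (SYK) model fluctuates in two ways. Numerically, neighboring levels repel as they do in random matrix theory (RMT) \cite{YLX,Cotler}. On top of this the whole spectrum moves from one realization to another, by exponentially many level spacings.

Berkooz, Brukner, Narovlansky and Raz \cite{BBNR} organized the second effect into a series of \emph{global modes}, the first of which rescales the energy. These modes correlate different traces much more strongly than geometric wormholes do. The authors expected this coarse grained description to hold down to exponentially small energy separations, where RMT takes over.

The difficulty in proving this is a shortage of randomness. The model has $M=\binom Np$ couplings, which for $p=o(N)$ is less than any power of the dimension. Concentration of measure alone therefore controls the spectrum only down to separations $M^{-O(1)}$. In this paper we pass this barrier when $p$ is a large enough power of $N$.

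\subsection{The model and earlier results}

Let $\{\psi_i,\psi_j\}=2\delta_{ij}$ for $i,j=1,\dots,N$. For $T\subset\{1,\dots,N\}$ let $\Psi_T$ be the ordered product of the $\psi_i$, $i\in T$, multiplied by a phase that makes it Hermitian. Throughout, $N\equiv2\pmod4$ and $p\le N/2$ is even. Let $\cH$ be one parity sector, of dimension $D=2^{N/2-1}$. On $\cH$ we consider
\begin{equation}
H=\sum_{|I|=p}J_IA_I,\qquad A_I=M^{-1/2}\Psi_I ,
\end{equation}
where the $J_I$ are independent standard Gaussians. The levels are $E_1\le\dots\le E_D$, and $\cN(E)$ is the number of levels not exceeding $E$. We write $\av X=\Tr X/D$ and $G(z)=(H-z)^{-1}$. The semicircle density is $\rho_{\rm sc}$, its Stieltjes transform is $\msc$, and $\gamma_k$ is its $k/D$ quantile.

For $p\gg\sqrt N$ the density of states tends to the semicircle, and the leading fluctuation of a fixed linear statistic is the rescaling mode \cite{FTW}. Benigni and Cipolloni \cite{BC} proved a local law for $p\ll\sqrt N$ on scales polynomial in $1/N$, and they list the microscopic statistics as open. General results on Gaussian matrices with few parameters \cite{BBvH,CDBBT} reach inverse powers of the number of parameters. Optimal local laws for correlated matrices \cite{EKS} assume a flat covariance, which needs far more parameters than we have. The separation of the global modes from the RMT fluctuations was studied in \cite{AB,GHST,JV}, numerically and by nonrigorous expansions.

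\section{Coarse Graining and Main Results}

Fix a real even function $\chi$ whose Fourier transform equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and satisfies $\|\hat\chi^{(j)}\|_\infty\le C^{j+1}j!^2$. The counting function of a given realization, coarse grained at resolution $\varrho$, is
\begin{equation}
\cN_\varrho(E)=\int\cN(E-\varrho x)\chi(x)\,dx .
\end{equation}
Fix $\epsilon_0>0$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(D^{-A})$ for every fixed $A$.

\begin{theorem}[Rigidity up to global modes]\label{thm:rig}
Let $N^{5/6}\log N\le p\le N/2$ and $\varrho=\exp(-N^{2/3}\log N)$. Then w.o.p.
\[
\sup_{|E|\le2-\epsilon_0}|\cN(E)-\cN_\varrho(E)|\le1/\varrho=D^{o(1)} .
\]
\end{theorem}

\begin{theorem}[Local law]\label{thm:loc}
Let $N^{3/4}\log N\le p\le N/2$. Then w.o.p.\ $|\av{G(z)}-\msc(z)|\le e^{-\sqrt N}$ for all $z$ with $|\re z|\le2-\epsilon_0$ and $\im z\ge e^{\sqrt N\log N}/D$.
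\end{theorem}

\begin{theorem}[Level spacing]\label{thm:gap}
Let $N^{3/4}\log N\le p\le N/2$ and $\epsilon_0D\le k\le(1-\epsilon_0)D$. Then $D\rho_{\rm sc}(\gamma_k)(E_{k+1}-E_k)$ converges in distribution to the Gaudin spacing law of the GUE.
\end{theorem}

Let us explain what Theorem \ref{thm:rig} says. The quantity $\cN_\varrho(E)$ is the trace of a bounded function of $H$ of exponential type $2/\varrho$, and $\|H\|\le N$ w.o.p. By polynomial approximation on $[-N,N]$, it is, up to $o(1)$, a fixed linear combination of the moments $\Tr H^j$ with $j\le\varrho^{-2}=M^{o(1)}$. These moments are $SO(N)$ invariants of the couplings, that is, fluctuation parameters in the sense of \cite{BBNR}. By Theorem \ref{thm:loc}, $\cN_\varrho$ has slope $(1+o(1))D\rho_{\rm sc}$. Solving $\cN_\varrho(E)=k$ therefore gives a bulk level $E_k$ to within $D^{o(1)}$ spacings.

No deterministic function can do this when $p=o(N)$. The level $E_k$ is $|J|$ times a variable independent of $|J|$. Away from the center of the spectrum its spread is thus at least of order $M^{-1/2}$, which is $D^{1-o(1)}$ spacings.

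The proof rests on the following picture. We write each $J_I$ as a sum of independent Gaussians with rapidly decreasing variances. A piece of variance $s$ mixes the levels in a window of width of order $s$. It also shifts the whole window, typically by much more than its width. This shift is the local effect of the global modes, and we follow it. The main task is to show that in the moving frame the $A_I$, compressed to a narrower window, mix as well as they did before.

We use several known ideas. Moving the spectral parameter as variance is added is the method of characteristics \cite{vSW}. Energy dependent centering of observables appears in \cite{CEHK}. One of our conditions is a weighted quantum expander property \cite{Hastings}, and another is related to the crossing estimates of \cite{BBvH}. A bosonic representation of the SYK couplings was used for the ground state energy in \cite{BKM}. The last step of Theorem \ref{thm:gap} is a theorem of Landon and Yau \cite{LY}.

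\subsection{Outline and conventions}

Section \ref{sec:good} lists the conditions carried from scale to scale. Section \ref{sec:fock} studies the effect of adding one piece of the couplings. Section \ref{sec:rg} carries out the descent and proves Theorem \ref{thm:loc}. Theorem \ref{thm:rig} is proved in section \ref{sec:rig} by a bound on chord diagrams, and Theorem \ref{thm:gap} in section \ref{sec:gap}.

A parameter $\delta=\delta_N$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
\sqrt{N\log N}\ll\log(1/\delta)\ll p^2/(N\log N).
\end{equation}
Put $\Lambda=\delta^{-c_0}$. We write $x\lesssim y$ for $x\le N^Cy$, and $x\prec y$ for $x\le\Lambda^Cy$. The exponents $C$ do not depend on $c_0$, which is chosen last, so that $\Lambda^C\ll\delta^{-1/1000}$.

We use three standard Gaussian inequalities, for $r\ge2$. For Hermitian $D\times D$ matrices, the $L^r$ norm of $\|\sum J_IX_I\|$ is at most $C\sqrt{r+N}\,\|\sum X_I^2\|^{1/2}$ \cite{Tropp}. A polynomial of degree $d$ has $\|F\|_{L^r}\le r^{d/2}\|F\|_{L^2}$. A smooth Hilbert space valued function satisfies \cite{Pisier}
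\begin{equation}\label{eq:pisier}
\|F-\E F\|_{L^r}\le C\sqrt r\,\|\nabla F\|_{L^r}.
\end{equation}
By \emph{concentration} we mean the case $r=N$ of \eqref{eq:pisier}: if $|\nabla F|\le D^C$ always, and $|\nabla F|\le b$ outside an event of probability $Ce^{-N^3}$, with $b\ge D^{-C}$, then $|F-\E F|\lesssim b$ w.o.p.

Our quantities are $D^C$-Lipschitz in the spectral parameters, and our bounds are trivial at heights above $D^3$. Uniformity in these parameters therefore follows from a union bound over a net.

\section{The Hamiltonian Seen at One Scale}\label{sec:good}

Let $H$ be a fixed Hermitian matrix on $\cH$ with $\|H\|\le N$. Let $z=E+i\eta$, with $E$ in a fixed compact subset of $(-2,2)$ and $\delta^{-0.99}/D\le\eta\le\delta^2$. We zoom in on $z$ by setting
\[
R=|G(z)|^{1/2},\quad K=\eta R^2\le1,\quad L=\eta D,\quad \tau=L^{-1}\Tr,\quad\|X\|_\tau^2=\tau(X^\dagger X).
\]
The velocity of the window under a change of $J_I$, and the rescaled interaction terms, are
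\[
\mu_I=\frac{\av{A_I\im G(z)}}{\av{\im G(z)}},\qquad B_I=\sqrt\eta\,R(A_I-\mu_I)R .
\]
Note that $|\mu|\le1$. We write $B_x=\sum x_IB_I$ and
\[
\cS[X]=\sum_IB_IXB_I=\tau(KX)K+V[X].
\]
The first term on the right is what a GUE matrix would give, and we call it the \emph{flat part}. We also regard $\cS=\sum B_I\otimes\bar B_I$ and $V$ as Hermitian operators on $\cH\otimes\bar\cH$. Their partial transposes are $\cS^{\rm t}=\sum B_I\otimes B_I$ and $V^{\rm t}$.

For $w$ in the cone $\Omega(z)=\{|\re(w-z)|\le(\frac12+\sqrt\eta)\im(w-z)\}$, put
\[
u=u_w=R^{-1}G(w)R^{-1},\qquad f(w)=\big(\av{G(w)(A_I-\mu_I)}\big)_I\in\mathbb C^M .
\]
Then $\|u\|\le3$, and $f(z)$ is real. The \emph{crossing matrix} $\mathsf C(u)$ is the block matrix with the entry $B_IuB_{I'}$ in row $I'$ and column $I$.

For $1\le\theta\le\Lambda$ we say that $H$ is \emph{$\theta$-good at $z$} if, for all $w\in\Omega(z)$,
\begin{align}
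|\av{G(w)}-\msc(w)|&\le\theta\delta^{0.05},\tag{G0}\\
\|V[u]\|+\|\mathsf C(u)\|&\le\theta\delta^{0.1},\tag{G1}\\
\|V\|+\|V^{\rm t}\|&\le\theta\delta,\tag{G2}\\
L^{-1}\|V\|_{\rm HS}&\le\theta\delta^{1.01},\tag{G3}\\
\sqrt\eta\,|f'(w)|&\le\theta\delta^{0.55},\tag{G4}\\
\|V[u]\|_\tau&\le\theta\delta^{0.5},\tag{G5}\\
\textstyle\sum_I\|B_I\|_\tau^2&\le\theta\delta^{-0.1}.\tag{G6}
\end{align}

We record some consequences. Summing over the $O(N)$ heights $y=2^j\eta\le4N$,
\begin{equation}\label{eq:dyadic}
|G(z)|\le C\sum_y\im G(E+iy),\qquad\text{that is,}\qquad 1\le C\sum_y\im u_{E+iy}.
\end{equation}
With (G0) and (G1) this gives $\tau(K)\lesssim1$ and $\|\sum B_I^2\|\lesssim1$. Also $\tau(K^2)=\im\av{G(z)}\asymp1$. So the flat part has rank one and bounded norm, and its partial transpose has norm at most $1/L\le\delta^{0.99}$. By (G3),
\begin{equation}\label{eq:gram}
\sum_{I,I'}|\tau(XB_IX'B_{I'})|^2=L^{-2}\Tr\big[(X\otimes\bar X)\cS(X'\otimes\bar X')\cS\big]\prec\delta^{1.98}\|X\|^2\|X'\|^2 .
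\end{equation}
For unit vectors $a,b$ we have $\sum_I|\langle a|B_I|b\rangle|^2\le1/L+\|V\|$. This and \eqref{eq:gram} give
\begin{equation}\label{eq:weak}
\|B_x\|+\|B_x\|_\tau\prec\delta^{0.495}|x|,\qquad x\in\mathbb C^M .
\end{equation}

\section{The Couplings as Oscillators}\label{sec:fock}

Let $H$ be $\theta$-good at $z$. Let $s=\gamma\eta$ with $\gamma\asymp1$, and let $2\le\lambda\le\Lambda$. With fresh Gaussians $J_I$, the perturbed Hamiltonian in the moving frame is
\[
H'=H+\sqrt s\sum_IJ_I(A_I-\mu_I).
\]
Let $G'$ be its resolvent. For $w\in\Omega(z)$ put $w'=w-s\av{G(w)}$, $y=\im w'$ and $\kappa=\gamma\av{G(w)}$. We call $w$ \emph{allowed} if $y\ge\eta/(4\lambda)$. In that case we put $\varepsilon=\min(1,y/\eta)$ and
\begin{equation}\label{eq:G}
\cG=R^{-1}G'(w')R^{-1}=(u^{-1}+\kappa K+W)^{-1},\qquad W=\sqrt\gamma\,B_J .
\end{equation}
Always $\|\cG\|\le D^C$, and
\begin{equation}\label{eq:res}
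\cG=u-u(W+\kappa K)\cG .
\end{equation}

We identify Gaussian $L^2$ space with a bosonic Fock space, so that $J_I=b_{0,I}+b_{0,I}^\dagger$ and $\E$ is the vacuum expectation. A second species of oscillators $b_{1,I}$ serves as a probe. Put
\[
\alpha_i=\sqrt\gamma\sum_IB_Ib_{i,I},\qquad e_{ij}=\alpha_iu\alpha_j^\dagger-\delta_{ij}\kappa K,
\]
so that $W=\alpha_0+\alpha_0^\dagger$. Normal ordering gives
\[
e_{ij}=\gamma\delta_{ij}V[u]+\gamma\sum_{I,I'}B_IuB_{I'}\,b_{j,I'}^\dagger b_{i,I}.
\]
The last sum is the second quantization of $\mathsf C(u)$. On vectors with $O(\lambda N^{12})$ quanta, (G1) therefore gives
\begin{equation}\label{eq:defect}
\|e_{ij}\|\le\hat\delta:=\lambda N^{13}\theta\delta^{0.1}.
\end{equation}
All Fock space bounds below are meant on such vectors. We start from vectors with at most $\lambda N^{11}$ quanta and never leave this range.

An \emph{emission} is an operator $u\alpha_i^\dagger$ or $u^\dagger\alpha_i^\dagger$ with $w$ allowed. A \emph{string} is a product of emissions, and it is \emph{long} if it has at least $2N$ factors. We write $v=u\alpha_0^\dagger$ and $\bar v=u^\dagger\alpha_0^\dagger$.

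\subsection{The resolvent as a sum of strings}

\begin{lemma}\label{lem:WH}
Let $\hat K=K+C_1\hat\delta$, with $C_1$ a large constant. Every emission $x$ satisfies $x^\dagger x\lesssim\hat K$ and $x^\dagger\hat Kx\le(1-c\varepsilon)\hat K$. In particular every string has norm $\lesssim1$. Moreover $\|\cG\|\lesssim\varepsilon^{-2}$ and
\begin{equation}\label{eq:WH}
\|\cG-\mathcal W\|\prec\delta^{0.1},\qquad\mathcal W=\sum_{k<\lambda N^2}(-v)^k\,u\,(1+\bar v^\dagger)^{-1}.
\end{equation}
Up to an error $e^{-N^5}$, the operator $\cG$ creates at most $\lambda N^7$ quanta.
\end{lemma}

\begin{proof}
By \eqref{eq:dyadic} and \eqref{eq:defect}, $\alpha_i\alpha_i^\dagger\lesssim K+\hat\delta$, which is the first bound. The identity
\begin{equation}\label{eq:ward}
u^\dagger Ku=uKu^\dagger=(\eta/\im w)\im u
\end{equation}
gives $x^\dagger Kx=(1-y/\im w)K+O(\hat\delta)$. Since $\im w=y+O(\eta)$ and $N^C\hat\delta\ll1/\lambda$, the second bound follows. Hence $\|\mathcal W\|\lesssim\varepsilon^{-2}$. Next,
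\[
(1+\bar v^\dagger)\,u^{-1}(1+v)=\cG^{-1}+e_{00}.
\]
Thus $\cG^{-1}\mathcal W=1-\mathcal E$, where $\mathcal E=e_{00}\mathcal W+O(e^{-cN^2})$ has norm $\prec\delta^{0.1}$. The remaining claims follow from $\cG=\mathcal W\sum_{j<N^5}\mathcal E^j+\cG\mathcal E^{N^5}$.
\end{proof}

The next lemma turns Fock space bounds into bounds for a typical realization.

\begin{lemma}\label{lem:transfer}
Let $T(J)$ be a fixed polynomial in resolvents $\cG,\cG^\dagger$ and in deterministic matrices of size and norm at most $D^C$. Suppose that its compression to at most $\lambda N^{11}$ quanta has norm at most $b$, where $b\ge D^{-C}$. Then $\|T(J)\|\le Cb$ outside an event of probability $e^{-N^3}$.
\end{lemma}

\begin{proof}
Write $\E\Tr(T^\dagger T)^k$, with $k=N^3$, as a vacuum expectation. By Lemma \ref{lem:WH} we may replace every factor by its compression, at a total cost $D^{Ck}e^{-N^5}$. The moment is then at most $D^C(2b)^{2k}$, and Markov's inequality applies.
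\end{proof}

In particular $\|\cG\|\lesssim\lambda^2$ outside such an event. The vacuum expectation of \eqref{eq:WH} gives $\|\E\cG-u\|\prec\delta^{0.1}$. By concentration and \eqref{eq:weak}, for deterministic $X$,
\begin{equation}\label{eq:aver}
|\tau(X(\cG-u))|\prec\delta^{0.1}\tau(|X|)\qquad\text{w.o.p.}
\end{equation}

\subsection{Long strings avoid small subspaces}

Let $Y\ge0$ be a deterministic matrix on $\cH\otimes\mathcal K$, where $\mathcal K$ is an auxiliary space of dimension at most $D^C$. Let $\tau_1$ denote $\tau$ applied to the first factor, and put $\beta(Y)=\|\tau_1(Y^2)\|^{1/2}$.

\begin{lemma}\label{lem:flat}
For a string $\sigma$ of length $j\le N$ there is a matrix $Y_j\ge0$ on $\cH\otimes\mathcal K$ with
\[
\sigma^\dagger Y\sigma\le\Lambda^C\beta(Y)+Y_j,\qquad\tau_1(Y_j^2)\le\delta^{1.8j}\tau_1(Y^2).
\]
For a string of length at least $N$, $\|\sigma^\dagger Y\sigma\|\prec\beta(Y)$.
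\end{lemma}

\begin{proof}
On $n$ quanta, a creation operator appends a tensor factor, symmetrizes, and multiplies by $\sqrt{n+1}$. Symmetrization is a contraction. Hence
\[
\alpha_iu^\dagger Yu\alpha_i^\dagger\le(n+1)\gamma\,\cS[u^\dagger Yu]\le\Lambda^C\big(\beta(Y)+|V[u^\dagger Yu]|\big).
\]
Here $\cS$ and $V$ act on the first factor, and the flat part was bounded by Cauchy--Schwarz. Put $Y_1=\Lambda^C|V[u^\dagger Yu]|$.

For $\xi\in\mathcal K$ we have $\langle\xi|\tau_1(Y^2)|\xi\rangle=L^{-1}\|Y(1\otimes\xi)\|_{\rm HS}^2$. So (G2) gives $\tau_1(Y_1^2)\le(\Lambda^C\delta)^2\tau_1(Y^2)$. We now iterate, using that strings have norm $\lesssim1$. For the last claim, $\|Y_N\|^2\le D^C\|\tau_1(Y_N^2)\|\le\beta(Y)^2$.
\end{proof}

\begin{lemma}\label{lem:long}
If $\sigma$ is long, then $\|e_{ij}\sigma\|+\|e_{ij}^\dagger\sigma\|\prec\delta^{0.2}$.
\end{lemma}

\begin{proof}
The two terms differ by $u\leftrightarrow u^\dagger$ and $i\leftrightarrow j$, so we treat the first. Move the annihilator in $\alpha_i$ to the right. Its contraction with $\alpha_j^\dagger$, combined with the term $\kappa K$, gives $\gamma\delta_{ij}d\sigma$ with $d=V[u]$. By (G1) and (G5), $\beta(d^\dagger d)\prec\delta^{0.6}$, so Lemma \ref{lem:flat} bounds this term.

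Let $\mathsf r$ be the block row $(B_I)_I$. The other terms have one of the forms
\[
\mathsf r\,\sigma'\,(b_{i,I})_I\qquad\text{or}\qquad\mathsf r\,\sigma'\,\mathsf c\,\sigma''.
\]
Here $\mathsf c$ is a block column $(xB_I)_I$ with $\|x\|\le3$, and $\sigma',\sigma''$ are strings with $\sigma'$ nonempty. In the first form $\sigma'$ is long. In the second, one of $\sigma',\sigma''$ has length at least $N$. We may assume that $\sigma$ has length $2N$, so there are $O(N)$ terms.

Take $Y=\mathsf r^\dagger\mathsf r$ on $\cH\otimes\mathbb C^M$. Then $\tau_1(Y^2)\lesssim(\tau(B_IB_{I'}))_{I,I'}$. By \eqref{eq:gram} and (G6), $\beta(Y)\prec\delta^{0.495}$ and $\Tr\tau_1(Y^2)\prec\delta^{-0.1}$. If $\sigma'$ has length at least $N$, Lemma \ref{lem:flat} gives $\|\mathsf r\sigma'\|^2\prec\delta^{0.495}$.

Otherwise $\sigma'^\dagger Y\sigma'\le\Lambda^C\delta^{0.495}+Y_l$ for some $l\ge1$. The matrix $\mathsf c^\dagger Y_l\mathsf c$ acts on $\cH$, and
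\[
\beta(\mathsf c^\dagger Y_l\mathsf c)^2\lesssim\Tr\tau_1(Y_l^2)\prec\delta^{1.7}.
\]
We conclude by applying Lemma \ref{lem:flat} to this matrix and $\sigma''$.
\end{proof}

\subsection{States in a narrow window}

Put $Z=(y/\eta)^{1/2}\cG K^{1/2}$, so that $ZZ^\dagger=\im\cG$. The next lemma says that a state with a sharply defined energy consists mostly of long strings.

\begin{lemma}\label{lem:dec}
For a unit vector $\phi$ we have $\|Z\phi\|\lesssim\sqrt\lambda$. Moreover $Z\phi=\phi_0+\sum_a\sigma_a\phi_a$, where the $\sigma_a$ are long strings, $\|\phi_0\|\lesssim1$ and $\sum_a\|\phi_a\|\prec1$.
\end{lemma}

\begin{proof}
If $y\ge\eta$, then $\|\cG\|\lesssim1$ and we take $\phi_0=Z\phi$. So let $\varepsilon=y/\eta<1$. By Lemma \ref{lem:WH}, the operator $\hat v=\hat K^{1/2}\bar v\hat K^{-1/2}$ has norm at most $1-c\varepsilon$. Put $\phi'=\hat K^{-1/2}K^{1/2}\phi$ and $\xi=(1+\hat v^\dagger)^{-1}\phi'$, so that $\|\xi\|\le C/\varepsilon$. By \eqref{eq:WH},
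\begin{equation}\label{eq:psi}
\psi:=\cG K^{1/2}\phi=\sum_{k<\lambda N^2}(-v)^ku\hat K^{1/2}\xi+O(\delta^{0.09}).
\end{equation}
Thus $\psi=u\hat K^{1/2}\xi-v\psi+o(1)$. Also $\|K^{1/2}\psi\|\le1/\varepsilon$, because $K^{1/2}\cG K^{1/2}=\eta G'(w')$. Since $v^\dagger v\lesssim\hat K$, we get $\|\psi\|\lesssim1/\varepsilon$. As $Z\phi=\sqrt\varepsilon\,\psi$, this is the first claim.

In \eqref{eq:psi} the terms with $k\ge2N$ are long. For the others, note that
\[
\|\xi+\hat v\xi\|^2\le2\|\xi\|^2+2\re\langle\hat v^\dagger\xi,\xi\rangle=2\re\langle\phi',\xi\rangle\le C/\varepsilon .
\]
Hence $\xi=(-\hat v)^{2N+1}\xi+O(N\varepsilon^{-1/2})$. The error contributes $\lesssim1$ to $Z\phi$. For the main term,
\[
u\hat K^{1/2}\hat v^{2N+1}\xi=(u\hat K\bar v)\,\bar v^{2N-1}\,(\bar v\hat K^{-1/2}\xi).
\]
The last vector has norm $\lesssim\lambda$. By \eqref{eq:ward}, $u\hat K\bar v$ is a bounded multiple of $v-\bar v$, up to an error $\prec\delta^{0.1}$. So this term also consists of long strings.
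\end{proof}

Restrict the probe species to at most one quantum. Then $\mathsf X=\alpha_1\cG\alpha_1^\dagger-\kappa K$ is a random matrix. On zero quanta it equals $\gamma\cS[\cG]-\kappa K$. On one quantum it equals this matrix plus $\gamma\mathsf C(\cG)$.

\begin{lemma}\label{lem:X}
W.o.p.\ $\|\mathsf X\|\lesssim\hat\delta$ and $\|Z_1^\dagger\mathsf XZ_2\|\lesssim\hat\delta$, where $Z_1,Z_2$ are taken at any allowed points.
\end{lemma}

\begin{proof}
We drop terms of size $e^{-cN^2}$. Put
\[
\Xi=\sum_{k<\lambda N^2}(-v)^ku\alpha_1^\dagger,\qquad r=e_{01}-e_{00}\Xi,
\]
and define $\bar\Xi,\bar r$ in the same way with $u^\dagger,\bar\kappa$. We have $\Xi=u\alpha_1^\dagger-v\Xi$ and $\cG^{-1}=u^{-1}(1+v)+\alpha_0+\kappa K$. It follows that $\cG^{-1}\Xi=\alpha_1^\dagger+r$. Therefore $\cG\alpha_1^\dagger=\Xi-\cG r$, and likewise $\alpha_1\cG=\bar\Xi^\dagger-\bar r^\dagger\cG$. This gives
\[
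\mathsf X=e_{11}-e_{10}\Xi-\bar\Xi^\dagger e_{01}+\bar\Xi^\dagger e_{00}\Xi+\bar r^\dagger\cG r .
\]
The last term is $\prec\delta^{0.2}$. By Lemma \ref{lem:long}, so is the sum of all terms in which a long string stands next to an $e$. There remain $O(N^2)$ terms, each $\lesssim\hat\delta$. Thus $\|\mathsf X\|\lesssim\hat\delta$.

The same argument gives $\|\mathsf X\sigma\|+\|\mathsf X^\dagger\sigma\|\prec\delta^{0.2}$ for long $\sigma$. Lemma \ref{lem:dec} now bounds $Z_1^\dagger\mathsf XZ_2$ on Fock space. Lemma \ref{lem:transfer} finishes the proof.
\end{proof}

\section{Descending Through the Scales}\label{sec:rg}

Fix a bulk energy $E_*$ and put $m_*=\msc(E_*+i0)$.

\subsection{One step}

\begin{prop}\label{prop:step}
Let $H$ be $\theta$-good at $z=E+i\eta$, with $|E-E_*|\le\delta^{1/4}$ and $\theta\le\Lambda^{1/2}$. Let $2\le\lambda\le\Lambda$ and $\eta'=\eta/\lambda\ge\delta^{-0.99}/D$. Put
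\[
s=(\eta-\eta'/2)/\im m_*,\qquad z'=z-sm_*+i\eta'/2 .
\]
Then w.o.p.\ the matrix $H+\sqrt s\sum J_IA_I$, provided its norm is at most $N$, is $N^C\theta$-good at $z'+\sqrt s\,\mu\cdot J$.
\end{prop}

The point is that the loss $N^C$ does not depend on $\lambda$.

\begin{proof}
Subtracting the scalar $\sqrt s\,\mu\cdot J$ affects only (G0), by $O(N\sqrt\eta)$ w.o.p. We may therefore study $H'$ at $z'$. Note that $\im z'=\eta'$. All bounds below hold w.o.p.

\emph{Spectral parameters.} Let $w_0'\in\Omega(z')$ and $\rho=c(\eta'+\sqrt\eta\im w_0')$. Compared with $\Omega(z')+sm_*$, the cone $\Omega(z)$ has its tip lower by $\eta'/2$ and its aperture larger by at least $\sqrt\eta/4$. So it contains the disc of radius $2\rho$ around $w_0'+sm_*$. On this disc
\[
s|\av{G(w)}-m_*|\le C\eta(\theta\delta^{0.05}+\im w)\ll\rho .
\]
By Brouwer's theorem, every $w'$ within $\rho$ of $w_0'$ comes from an allowed $w$ in the disc.

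\emph{The new frame.} Let $R'=|G'(z')|^{1/2}$ and $\Theta=R^{-1}R'$. For now we keep the old centering $\mu$. The new objects are $\tau'=\lambda\tau$ and
\[
B_I'=\lambda^{-1/2}\Theta^\dagger B_I\Theta,\qquad V'=\lambda^{-1}(\Theta\otimes\bar\Theta)^\dagger V(\Theta\otimes\bar\Theta),\qquad V'[u']=\lambda^{-1}\Theta^\dagger V[\cG]\Theta .
\]
By \eqref{eq:dyadic} for $H'$,
\begin{equation}\label{eq:Theta}
\Theta\Theta^\dagger\le C\sum\im\cG=C\sum ZZ^\dagger ,
\end{equation}
where the sums run over $O(N)$ points above $z'$. Lemmas \ref{lem:transfer}, \ref{lem:flat}, \ref{lem:dec} and \eqref{eq:aver} then give, for deterministic $Y\ge0$ and $X$,
\begin{equation}\label{eq:key}
\|\Theta\|^2\lesssim\lambda,\qquad\|Y^{1/2}(\Theta\otimes1)\|^2\lesssim\|Y\|+\Lambda^C\beta(Y),\qquad\|\Theta^\dagger X\|_\tau\lesssim\|X\|_\tau .
\end{equation}

\emph{(G0).} By \eqref{eq:aver}, the number $a=\av{G'(w')}-\av{G(w)}=\tau(K(\cG-u))$ satisfies $|a|\prec\delta^{0.1}$. Also $|w-w'|\le C\eta$. This gives (G0), and with it $\tau'(K')\lesssim1$ and $\tau'(K'^2)\asymp1$.

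\emph{(G5).} By \eqref{eq:res} and (G6), $\|\cG-u\|_\tau\prec\delta^{-0.05}$. So $\|V[\cG-u]\|_\tau\prec\delta^{0.95}$. By \eqref{eq:key},
\[
\|V'[u']\|_{\tau'}\le\lambda^{-1/2}\|\Theta\|\,\|\Theta^\dagger V[u]\|_\tau+\Lambda^C\delta^{0.95}\lesssim\theta\delta^{0.5}.
\]

\emph{(G1).} By Lemma \ref{lem:X} and \eqref{eq:Theta}, $\lambda^{-1}\|\Theta^\dagger\mathsf X\Theta\|\lesssim\hat\delta/\lambda\lesssim\theta\delta^{0.1}$. This bounds both the new crossing matrix and $V'[u']+aK'$. Multiply the latter by $K'$, apply $\tau'$ and use the new (G5). We get $|a|\lesssim\theta\delta^{0.1}$, and (G1) follows.

\emph{(G6).} In \eqref{eq:Theta} the terms with $y\ge\eta$ have norm $\lesssim1$. The others add up to a matrix $X\ge0$ with $\|X\|+\tau(X)\prec1$. Since $\|\cS[1]\|\lesssim1$,
\[
\sum_I\|B'_I\|_{\tau'}^2=\tau\big(\Theta\Theta^\dagger\cS[\Theta\Theta^\dagger]\big)\lesssim\tau\big((1+X)\cS[1+X]\big)\le\theta\delta^{-0.1}+\Lambda^C .
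\]

\emph{(G2).} Let $Q$ be the projection, on the second tensor factor, onto $\{\tau_1(V^2)>\delta^{2.01}\}$. By (G3), $\tau(Q)\prec\delta^{0.01}$. We have
\[
|V|\le2Y_1+2Y_2,\qquad Y_1=(1-Q)|V|(1-Q),\qquad Y_2=\theta\delta\,Q .
\]
Both matrices have norm at most $\theta\delta$. Moreover $\beta(Y_1)\le\delta^{1.005}$, and $\beta(Y_2)\prec\delta^{1.005}$ when $Y_2$ is regarded as a matrix on the second factor. Apply the middle bound of \eqref{eq:key} in the first factor to $Y_1$, and in the second factor to $Y_2$. In each case the other factor costs $\|\Theta\|^2\lesssim\lambda$, which cancels the $\lambda^{-1}$ in $V'$. So $\|V'\|\lesssim\theta\delta$. The same proof applies to $V^{\rm t}$, whose Hilbert--Schmidt norm equals that of $V$.

\emph{(G4).} Let $g(w')=(\av{G'(w')(A_I-\mu_I)})_I=\sqrt\eta\,(\tau(\cG B_I))_I$. Gaussian integration by parts in \eqref{eq:res} gives
\[
\E\cG-u=\gamma\,\E\,u(V[\cG]+aK)\cG ,
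\]
whose $\tau$-norm is $\prec\delta^{0.1}$. We use \eqref{eq:weak} for the mean of $g$, and concentration with \eqref{eq:gram} for its fluctuation. The result is $|g(w')-f(w)|\prec\sqrt\eta\,\delta^{0.595}$. Now apply Cauchy's estimate on the discs of radius $\rho$, and recall that $f(z)$ is real. On $\Omega(z')$ we obtain
\begin{equation}\label{eq:drift}
\sqrt\eta\,|g'|\le C\theta\delta^{0.55},\qquad\sqrt\eta\,|\im g(z')|\le C\eta'\theta\delta^{0.55}.
\end{equation}

\emph{(G3).} By \eqref{eq:Theta} and positivity, $(\|V'\|_{\rm HS}/L')^2$ is at most a sum of $O(N^4)$ terms $C|F|$, where
\[
F=L^{-2}\Tr\big[(\cG_1\otimes\bar\cG_2)V(\cG_3\otimes\bar\cG_4)V\big].
\]
Each $\cG_i$ is $\cG$ or $\cG^\dagger$ at a point above $z'$. By concentration and \eqref{eq:weak}, $|F-\E F|\prec\delta^{2.5}$. If all the $\cG_i$ are replaced by the corresponding $u_i$, the value is $O(\theta^2\delta^{2.02})$.

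We make these replacements one at a time, using \eqref{eq:res} and integration by parts. It suffices to show that each costs $\prec\delta^{2.05}$. By symmetry consider $\cG_1$. There are at most four terms, according to where the derivative falls.
\begin{itemize}
\item On $\cG_1$. This inserts $\gamma\cS[\cG_1]-\kappa K$, so the term is $\prec\delta^{0.1+2.02}$.
\item On $\cG_2$. This inserts $\cS$. Its part $V$ contributes $\prec\delta^{3.02}$. Its flat part has rank one and contributes $\prec L^{-2}\delta^2$.
\item On $\cG_4$. The term is $L^{-2}\sum_I\Tr[(B_I\otimes1)X(1\otimes\bar B_I)X']$, where $X$ and $X'$ each contain one $V$. The map $X\mapsto\sum(B_I\otimes1)X(1\otimes\bar B_I)$ has norm $\|\cS^{\rm t}\|\prec\delta^{0.99}$ on Hilbert--Schmidt operators. So the term is $\prec\delta^{3.01}$.
\item On $\cG_3$. The term is $L^{-2}\Tr[X'(\cS\otimes{\rm id})[X]]$, with $X=(\cG_1\otimes\bar\cG_2)V(\cG_3\otimes1)$ and with one $V$ in $X'$. The part $V$ of $\cS$ contributes $\prec\delta^{3.02}$. The flat part contributes $\prec\delta^{1.01}\|\tau_1((P\otimes1)V)\|_\tau$, where $P=\cG_3K\cG_1$.
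\end{itemize}
In the last case,
\[
\tau_1((P\otimes1)V)=\sum_I\tau(PB_I)\bar B_I-L^{-2}(KPK)^T .
\]
By the resolvent identity, $(\tau(PB_I))_I$ is $\sqrt\eta$ times a divided difference of $g$, with $g$ extended to the lower half plane by reflection. By \eqref{eq:drift} it is $\prec\delta^{0.55}$. By \eqref{eq:weak} the flat contribution is thus $\prec\delta^{1.01+1.045}$, as required.

\emph{The new centering.} We have $\mu'-\mu=\im g(z')/\im\av{G'(z')}$. By \eqref{eq:drift} and $|\av{G'^2}|\le C/\eta'$, using $\mu'$ changes $g'$ by $O(\theta\delta^{0.55}/\sqrt\eta)$. So (G4) holds.

In the old frame the change is $B_I\to B_I-\nu_IK$, with $|\nu|\prec\delta^{0.55}$. By \eqref{eq:weak}, it alters the left sides of (G2) and (G3) by $\prec\delta^{1.045}$. It alters those of (G1), (G5) and (G6) by $\prec\delta^{0.55}$. All of these changes are within the tolerances.
\end{proof}

\subsection{The first scale}

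This is the only part of the proof that uses the Majorana algebra.

\begin{prop}\label{prop:base}
For $1-\delta\le t\le1$, w.o.p.\ $\sqrt t\,H$ is $1$-good at $E+i\delta^2$ for all $E$ in a given compact subset of $(-2,2)$.
\end{prop}

\begin{proof}
Call a quantity \emph{tiny} if it is $O(\delta^A)$ for every $A$. By \eqref{eq:adm}, $1/M$ and $1/D$ are tiny. We prove our estimates for $t=1$ and all $|\im w|\ge\delta^3$, and then rescale. We work on the full Hilbert space, with normalized trace $\tr$.

Let $S[X]=\sum A_IXA_I$. Then $S[\Psi_T]=s_T\Psi_T$, where $s_T$ is the average of $(-1)^{|I\cap T|}$ over $I$. The hypergeometric variable $|I\cap T|$ is a sum of independent Bernoulli variables \cite{VM}. Hence
\[
|s_T|\le\exp(-2\,{\rm Var}|I\cap T|)\le\exp\big(-p\,|T|_*/(2N)\big),\qquad|T|_*=\min(|T|,N-|T|).
\]
Call $T$ \emph{low} if $|T|_*\le p/(100\log N)$. There are at most $M^{1/10}$ low sets. For all other sets $s_T$ is tiny.

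The block matrix with the entry $A_IA_{I'}$ in position $(I',I)$ has the same norm as the scalar matrix $M^{-1}(-1)^{|I\cap I'|}$. The trace of the fourth power of the latter is the average of $s_{I\triangle I'}^2$, which is tiny. So the operators $a_i=\sum A_Ib_{i,I}$ satisfy $a_ia_j^\dagger=\delta_{ij}+\text{tiny}$ on vectors with at most $\delta^{-C}$ quanta.

Put $m=\msc(w)$. Then $H-w=(1+ma_0)m^{-1}(1+ma_0^\dagger)+\text{tiny}$, and $|m|\le1-c\delta^3$. As in Lemma \ref{lem:WH},
\[
G(w)=\sum_{j,k<\delta^{-4}}(-ma_0^\dagger)^j\,m\,(-ma_0)^k+\text{tiny}.
\]
Hence $a_1G(w)a_1^\dagger=m+\text{tiny}$. By the proof of Lemma \ref{lem:transfer}, both $S[G(w)]-m$ and the block matrix $(A_IG(w)A_{I'})_{I',I}$ are tiny w.o.p. Taking the trace over $\cH$ gives (G0).

The $\Psi_I$ are orthonormal on $\cH$. So $\mu$, $f'$ and the left side of (G3) are tiny. Conditions (G1) and (G5) now follow, and (G6) follows from \eqref{eq:dyadic}.

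It remains to prove (G2). Consider $x_{TT'}=\tr(\Psi_TG_1\Psi_{T'}G_2)$, where $G_i=G(w_i)$ and each $w_i$ is in either half plane. Put $m_i=\msc(w_i)$. By concentration, $x_{TT'}$ is within $M^{-1/3}$ of its mean. The law of $H$ is invariant under conjugation by any $\Psi_U$, so the mean vanishes for $T\ne T'$.

Let $x=\E x_{TT}$. Since there are few low sets, $S[G_1\Psi_TG_2]=s_Tx\Psi_T$ up to a tiny error in the $L^2(\tr)$ norm. Integrating by parts in $G_1=m_1-m_1(H+m_1)G_1$ gives
\[
x=m_1m_2+m_1\E\tr\big(\Psi_TS[G_1\Psi_TG_2]G_2\big)+\text{tiny}=m_1m_2(1+s_Tx)+\text{tiny}.
\]
If $|T|_*\ge1$, then $1-|s_T|\ge c/N$, and so $|x|\le CN$.

By \eqref{eq:dyadic}, the map $X\mapsto|G(z_1)|X|G(z_2)|$, compressed to the low $\Psi_T$ with $|T|_*\ge1$, therefore has norm $\lesssim1$. Let $S'$ be $S$ with the identity and the parity operator projected out. Let $\mathsf R[X]=|G(z_1)|^{1/2}X|G(z_2)|^{1/2}$. We have shown that $\|\mathsf RS'\mathsf R\|\lesssim1$. On operators on $\cH$ we have $S'[X]=S[X]-\av X$. Hence $\|V\|\lesssim\eta=\delta^2$.

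Finally, there is an antiunitary operator that commutes with all the $\psi_i$. It sends $A_I$ to $(-1)^{p/2}A_I$. Since $N\equiv2\pmod4$, it exchanges the two parity sectors. It identifies $\sum A_I\otimes A_I$ on $\cH\otimes\cH$ with $\pm S$ acting on operators between different sectors, where $S=S'$. Taking $z_1=z$ and $z_2\in\{z,-\bar z\}$ gives $\|V^{\rm t}\|\lesssim\delta^2+1/L$.
\end{proof}

\subsection{Iteration and the local law}

\begin{prop}\label{prop:all}
Let $\delta$ be admissible, $1-\delta/2\le t\le1$ and $\delta^{-0.99}/D\le\eta\le\delta^3$. Then w.o.p.\ $\sqrt t\,H$ is $\delta^{-o(1)}$-good at $E+i\eta$ for all $E$ in a given compact subset of $(-2,2)$.
\end{prop}

\begin{proof}
Fix $E_*$. Go from the scale $\delta^2$ to $\eta$ in $O(N/\log(1/\delta))$ steps, with ratios in $[2,\Lambda]$. The variances $s$ of Proposition \ref{prop:step} are deterministic, and their sum is $O(\delta^2)$. Write $\sqrt t\,H$ as a sum of independent pieces with these variances and one main piece. Proposition \ref{prop:base} applies to the main piece.

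Suppose that at some scale $\eta_j$ the partial sum is good on an interval around $E_*$. Condition on it, and apply Proposition \ref{prop:step} on a fine net of this interval. The map
\[
E\mapsto E-s\re m_*+\sqrt s\,\mu(E+i\eta_j)\cdot J
\]
is w.o.p.\ $D^C$-Lipschitz and moves points by at most $N\sqrt{\eta_j}$. The image of the net is thus a fine net of a slightly shorter interval, and goodness extends to that interval.

We start with an interval of radius $\delta^{1/4}$. The total shrinkage is $\lesssim\delta$, so a neighborhood of $E_*$ of radius $\delta^{1/4}/2$ survives. The final constant is
\[
\theta=\exp\big(O(N\log N/\log(1/\delta))\big)=\delta^{-o(1)}
\]
by \eqref{eq:adm}. A union bound over $E_*$ completes the proof.
\end{proof}

Theorem \ref{thm:loc} is condition (G0) for $\log(1/\delta)=\sqrt N(\log N)^{3/4}$.

\section{Chord Diagrams and Rigidity}\label{sec:rig}

The local law leaves an uncertainty of $D^{1-o(1)}$ in the number of levels. Theorem \ref{thm:rig} needs exponentially better accuracy. We get it by showing that the density of states has almost no oscillating component at any fine scale. In this section
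\[
\log(1/\delta)=N^{2/3}\sqrt{\log N},\qquad m=\lceil C_2N/\log(1/\delta)\rceil,\qquad k=\lfloor m/10\rfloor,\qquad n=m^3,
\]
with $C_2$ a large constant. This $\delta$ is admissible when $p\ge N^{5/6}\log N$. Also $N^{Cn}=D^{o(1)}$.

\begin{prop}\label{prop:osc}
Let $F$ be entire, with $|F(\zeta)|\le Ce^{-c\sqrt{|\zeta|}}$ for $\im\zeta\le1$. Let $1/\varrho\le T\le\delta D$. Then w.o.p.\ $|\Tr F(T(H-E))|\le N^{Cm}$ for all $|E|\le2-\epsilon_0$.
\end{prop}

Fix $E_*$, and take $\lambda=N^3$, $\eta=\lambda/T$ and $s=2\eta/\im m_*$. Split off a piece of variance $s$ from the couplings, and condition on the rest of the Hamiltonian. By Proposition \ref{prop:all} the rest is good at $z=E+i\eta$, where $|E-E_*|\le\delta^{1/4}$. We are then in the setting of section \ref{sec:fock}.

The point $E'=z+i\eta-sm_*$ is real. By (G0) and Rouch\'e's theorem, $w'\mapsto w$ is analytic on the disc $|w'-E'|\le\eta/4$, including its lower half. Its values lie within $\eta/3$ of $z+i\eta$, well inside $\Omega(z)$.

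By Cauchy's formula, $\Tr F(T(H'-E'))$ equals, up to $o(1)$,
\begin{equation}\label{eq:Phi}
\Phi=\frac{D}{2\pi i}\int F(T(w'-E'))\,\tau(K\cG)\,dw' ,
\end{equation}
where the integral is over $\im w'=1/T$, $|\re w'-E'|\le\eta/8$. On this segment, outside an event of probability $e^{-N^3}$, each $\cG$ has norm $\lesssim1$. Moreover, w.o.p.\ for $x,x'\in\{u,\cG\}$,
\begin{equation}\label{eq:small}
\|\gamma\cS[x]-\kappa K\|+\|\mathsf C(x)\|+|\tau(KxKx')|\le\delta^{1/25}.
\end{equation}
The first two terms are bounded by (G1) and Lemma \ref{lem:X}. For the third, $\tau(KuKu)=\eta\av{G(w)^2}$ and $\tau(K\cG K\cG)=\eta\av{G'(w')^2}$ are bounded by Cauchy's estimate, since $\av G$ and $\av{G'}$ are close to $m_*$ nearby. The mixed case follows from \eqref{eq:aver}.

\subsection{Every large chord diagram is small}

A \emph{diagram} is an expression $\tau(Kx_0y_1x_1y_2\cdots y_lx_l)$ with $x_i\in\{u,\cG\}$. Some number $j<k$ of the $y_i$ are \emph{external}, and equal $B_\zeta$ for a fixed $\zeta\in\mathbb C^M$. The others are paired by chords. Both ends of a chord carry $\sqrt\gamma B_I$, with $I$ summed. A chord is \emph{short} if it joins $y_i$ to $y_{i+1}$. For a short chord we replace $\gamma\cS[x_i]$ by $\gamma\cS[x_i]-\kappa K$.

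\begin{lemma}\label{lem:diag}
Suppose that $\|\cG\|\lesssim1$ and that \eqref{eq:small} holds. Then every diagram with $n$ chords is at most $D^{-10}\|B_\zeta\|^j$ in absolute value.
\end{lemma}

\begin{proof}
Read the chord ends from left to right, ignoring the external factors. A \emph{peak} is a left end followed directly by a right end. If there are fewer than $m$ peaks, there is a run of more than $m^2$ consecutive left ends. By the Erd\H{o}s--Szekeres theorem, $m$ of these chords are then pairwise crossing or pairwise nested. So there are three cases. In each we prove the bound $D^CN^{Cn}\delta^{m/100}\|B_\zeta\|^j$, which suffices for large $C_2$.

\emph{Many peaks.} Give each chord its own oscillator species, with an annihilator at its left end and a creator at its right end. The product of matrices is then a vacuum expectation, with at most one quantum of each species. Every factor other than the external ones has norm $\lesssim1$. A peak with no external factor inside it is either a short chord or a crossing matrix $\gamma\mathsf C(x)$. There are at least $m-k$ such peaks, and each is small by \eqref{eq:small}.

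In the other two cases we keep the selected chords and the short chords. For each remaining chord we put the same Gaussian matrix $\sqrt\gamma B_\xi$ at its two ends, using an independent $\xi$ for each chord, and average at the end. The norms of these matrices are $\lesssim1$ in $L^N$.

\emph{Many crossing chords.} Cut the trace after the last left end of the $m$ selected chords, and place the two halves in two tensor factors. The diagram becomes $L^{-1}$ times the trace of the swap operator against a product containing $m$ factors $\gamma\cS^{\rm t}$. Each of these has norm $\prec\delta^{0.99}$.

\emph{Many nested chords.} Extend the selected chords to a maximal nested chain. Between two consecutive chords of the chain lies a \emph{layer}, made of a word $Y$ on the left and a word $Y'$ on the right. If the inner chord is not short, the two chords and their layer act as the map $X\mapsto\gamma^2\cS[Y\cS[X]Y']$. By (G2), its norm on Hilbert--Schmidt operators is at most
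\[
C\theta\delta\|Y\|\|Y'\|+C|\tau(KYKY')| .
\]
Suppose that the layer has $d$ factors, none of them external. We claim that $\tau(KYKY')$ has $L^2$ norm at most $N^{Cd}\delta^{1/25}$. Its variance obeys this bound by \eqref{eq:pisier} and \eqref{eq:weak}. For its mean there are three possibilities.
\begin{itemize}
\item If some chord has exactly one end in the layer, the mean is zero.
\item If the layer contains no chord end, we use \eqref{eq:small}.
\item Otherwise, note that by maximality no chord joins $Y$ to $Y'$. One of the two words is then a complete nonempty pairing. It contains a peak, and its mean is small as in the first case.
\end{itemize}
By hypercontractivity the claim also holds in $L^N$. The chain contains at least $m/3$ disjoint consecutive pairs of this kind. H\"older's inequality finishes the proof.
\end{proof}

\subsection{Absence of fine structure}

\begin{proof}[Proof of Proposition \ref{prop:osc}]
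Iterating \eqref{eq:pisier},
\begin{equation}\label{eq:iter}
\|\Phi\|_{L^N}\le\sum_{j<k}N^{j}|\E\nabla^j\Phi|+N^{k}\|\nabla^k\Phi\|_{L^N}.
\end{equation}
The last term is a double trace with $k$ chords between the traces. Indeed,
\[
\sum_{I_1,\dots,I_k}|\Tr K\cG B_{I_1}\cG\cdots B_{I_k}\cG|^2=\Tr\big[(K\cG\otimes\overline{K\cG})\big(\cS(\cG\otimes\bar\cG)\big)^k\big].
\]
Split each $\cS$ into its flat part and $V$. A term containing a flat part has rank one. So, when $\|\cG\|\lesssim1$, the right side is at most $N^{Ck}(1+D^2(\theta\delta)^k)\le2N^{Ck}$. The exceptional event has probability $e^{-N^3}$ and is negligible. Hence $\|\nabla^k\Phi\|_{L^N}\le N^{Ck}$.

Now let $j<k$. The $j$-th derivative of $\tau(K\cG)$ in the direction $\zeta$ is a multiple of a diagram with $j$ external factors and no chords. We expand its expectation as follows. Pick a factor $\cG$, substitute \eqref{eq:res}, and integrate by parts. This gives the diagram with this $\cG$ replaced by $u$, plus diagrams with one more chord. The term $\kappa K$ supplies the subtraction when the new chord is short. If a new chord end lands inside an old short chord, the old subtraction drops out, as it should.

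Repeat until a diagram has $n$ chords or no factor $\cG$. This produces at most $N^{Cn}$ terms. Those with $n$ chords are bounded by Lemma \ref{lem:diag}. They are at most $N^{Cn}\|B_\zeta\|^j$ whenever $\|\cG\|\lesssim1$, and at most $D^{Cn}\|B_\zeta\|^j$ always, so the exceptional events are again negligible.

The diagrams without $\cG$ are polynomials in $u$ and $\kappa$. They are analytic on the whole disc $|w'-E'|\le\eta/4$, and bounded there by $N^{Cn}\|B_\zeta\|^j$. For them we push the contour in \eqref{eq:Phi} into the lower half plane, keeping $|w'-E'|\ge\eta/8$. On the new contour $|F|\le Ce^{-cN^{3/2}}$.

Altogether $|\E\nabla^j\Phi\cdot\zeta^{\otimes j}|\le D^{-8}\|B_\zeta\|^j$. Average the square of this over a standard complex Gaussian $\zeta$. The left side becomes $j!\,|\E\nabla^j\Phi|^2$, and so $|\E\nabla^j\Phi|\le D^{-7}$.

Now \eqref{eq:iter} and Markov's inequality give $|\Phi|\le N^{Cm}$ w.o.p. In the original frame the test function is centered at $E'+\sqrt s\,\mu\cdot J$. As in Proposition \ref{prop:all}, these centers form a fine net around $E_*$ when $z$ runs over a net. A union bound finishes the proof.
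\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rig}]
We can write
\[
\cN_{1/(2T)}(E)-\cN_{1/T}(E)=2\re\Tr F(T(H-E)),\qquad F(\zeta)=\int_{-4}^{-1}h(\xi)e^{i\xi\zeta}d\xi .
\]
Here $h$ is a fixed smooth function supported in $[-4,-1]$, with $\|h^{(j)}\|_\infty\le C^{j+1}j!^2$. Integrating by parts $c\sqrt{|\zeta|}$ times shows that $F$ satisfies the hypothesis of Proposition \ref{prop:osc}.

Sum over the $O(N)$ dyadic values of $T$ from $1/\varrho$ to $T_1\asymp\delta D$. This gives $|\cN_\varrho-\cN_{1/T_1}|\le N^{Cm}$. By the decay of $\chi$ and (G0),
\[
|\cN(E)-\cN_{1/T_1}(E)|\le CT_1^{-1}\im\Tr G(E+i/T_1)\le C/\delta .
\]
Both bounds are $o(1/\varrho)$.
\end{proof}

\section{Nearest Neighbor Spacings}\label{sec:gap}

At the last scale, condition (G2) says that the couplings act on a small window as a GUE matrix. We combine this with the following result \cite[Theorem 2.5 and Lemma 3.2]{LY}. It is written there for the GOE, with the remark that the GUE case needs only changes of notation.

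Let $X$ be a deterministic $n\times n$ Hermitian matrix with $\|X\|\le1$ and Stieltjes transform $m_X$. For some $\epsilon>0$, let $1/n\le\ell$ and $n^\epsilon\ell\le t\le n^{-\epsilon}g\le n^{-2\epsilon}$. Suppose that $\im m_X(x+iy)\asymp1$ for $|x|\le g$ and $\ell\le y\le10$. Let $\rho_t$ be the free convolution of the spectral measure of $X$ with a semicircle of variance $t$. Suppose that its $i/n$ quantile $x_i$ lies in $(-g/2,g/2)$. Then $\rho_t(x_i)\asymp1$. Moreover, the $i$-th gap of $X+\sqrt t\,{\rm GUE}$, multiplied by $n\rho_t(x_i)$, has asymptotically the law of the normalized $i$-th GUE gap. For a bulk index the latter tends to the Gaudin law \cite{Tao}.

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Take $\log(1/\delta)=\sqrt N(\log N)^{3/4}$, $\Gamma=\delta^{-1/10^4}$ and $s=\Gamma/D$. Split off a piece of variance $s$. Condition on the rest, which we now call $H$, and let $E=\gamma_k+o(1)$ be its $k$-th level.

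By Proposition \ref{prop:all}, $H$ is $\theta$-good at $z=E+i\eta$ with $L=\eta D=\delta^{-0.99}$. Note that $\theta\delta L\le\Gamma^{-99}$. The same proposition, with $\delta^{1/10^5}$ in place of $\delta$, shows that $H$ obeys the local law down to the scale $\Gamma^{1/4}/D$.

Up to a scalar, the full Hamiltonian is $H+U$, where $U=\sqrt s\sum J_I(A_I-\mu_I)$. Put $S[X]=\E UXU/s$. Let $P$ and $P_2$ project onto $|H-E|\le\Gamma^{12}/D$ and $|H-E|\le\Gamma^4/D$. Their ranks are of order $\Gamma^{12}$ and $\Gamma^4$.

\emph{The window sees a GUE matrix.} For eigenvectors $a,b,c,d$ of $H$ in the range of $P$, (G2) gives
\[
\E\,U_{ab}\bar U_{cd}=\frac sD\big(\delta_{ac}\delta_{bd}+O(\Gamma^{-99})\big).
\]
The normalized covariance of $PUP$ is thus within $O(\Gamma^{-75})$ of the identity in Hilbert--Schmidt norm. So $PUP$ is within $o(1)$ of a GUE matrix in total variation.

Apply the quoted result to $X=D\Gamma^{-12}P(H-E)P$, with $t\asymp\Gamma^{-11}$, $\ell=\Gamma^{-11.5}$ and $g=1/\Gamma$. The hypothesis on $m_X$ follows from the local law. For the index $i$ of the level $E$ we have $|x_i|=O(\sqrt t)$. The Stieltjes transform of $\rho_t$ obeys $m_t(x)=m_X(x+tm_t(x))$, so the local law also gives $n\rho_t(x_i)=(1+o(1))\Gamma^{12}\rho_{\rm sc}(E)$. This proves the theorem for $P(H+U)P$. It remains to show that the other levels only shift its spectrum near $E$.

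\emph{Reduction to the smaller window.} Let $R_2=|H-E-i\Gamma^4/D|^{-1/2}$. Then $R^{-2}R_2^2\le C+Y$, where $Y$ is the part supported on $|H-E|\le\eta$. The local law gives $\|Y\|_{\rm HS}\le L$ and $\tau(KY)\lesssim1$. By (G2), $\|\cS[R^{-2}R_2^2]\|\lesssim1$. Since $R_2^2\le L\Gamma^{-4}R^2$, we get $s\|R_2S[R_2^2]R_2\|\lesssim\Gamma^{-3}$. Hence w.o.p.
\[
\|R_2UR_2\|\lesssim\Gamma^{-3/2}.
\]
Take the Schur complement of $H+U-x$ onto $P_2$, for $|x-E|\le\Gamma^{2.6}/D$. By a Neumann series, the complementary block is invertible and has the inertia of the corresponding block of $H-E$. The Schur complement equals
\[
P_2\Big(H+U-U\frac{1-P_2}{H-E}U\Big)P_2-x+O(N^C\Gamma^{-0.4}/D).
\]
The first matrix is within $N^C\Gamma^{2.5}/D$ of $P_2HP_2$. By additivity of inertia, the levels $k$ and $k+1$ of $H+U$ are within $o(1/D)$ of its corresponding eigenvalues. The same holds for $P(H+U)P$, with $1-P_2$ replaced by $P-P_2$. The two effective matrices differ by $P_2UG_oUP_2$, where $G_o=(1-P)/(H-E)$.

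\emph{The difference is a scalar.} The local law gives $\Tr G_o^2\le CD^2\Gamma^{-12}$, and hence $\|R^{-2}G_o-u_z\|_{\rm HS}\le L$. By (G1) and (G2), the mean of $P_2UG_oUP_2$ is $s\av{G_o}P_2+O(s\Gamma^{-99})$.

The variance of each of its entries is at most
\[
Cs^2\max_a\big\||G_o|^{1/2}S[\,|a\rangle\langle a|\,]\,|G_o|^{1/2}\big\|_{\rm HS}^2\le Cs^2\big(\|G_o\|_{\rm HS}/D+\theta\delta L\big)^2\le Cs^2\Gamma^{-12},
\]
where $a$ runs over the eigenvectors in $P_2$. There are $O(\Gamma^8)$ entries. So in probability the difference is a scalar plus $O(s\Gamma^{-2})=o(1/D)$, and it does not affect the gap.
\end{proof}

\section{Discussion}

For $p\ge N^{5/6}\log N$, the bulk spectrum of a single realization separates in the way suggested in \cite{BBNR}. There is a smooth random profile, fixed by relatively few invariants of the couplings. Around it the levels are rigid up to $D^{o(1)}$ spacings, and their gaps follow the GUE law. The double trace in \eqref{eq:iter} shows how the two effects are related. Each chord between the traces costs a factor $\delta$, until only the terms with a flat chord remain. These are of order $D^{o(1)}$ for unnormalized traces, which is the exponential order of a geometric wormhole.

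Several things are not proved here. We expect that polynomially many moments suffice in Theorem \ref{thm:rig}, and that the error is polynomial in $N$. We have treated only $N\equiv2\pmod4$, since otherwise an antiunitary operator preserves the parity sector and (G2) must be modified. Most importantly, we do not reach the double scaled limit or fixed $p$. There the crossing of two chords is not small at the first scale, so Proposition \ref{prop:base} would have to be replaced by an analysis of the dynamics beyond the scrambling time. At fixed $p$ one would also have to remove the loss $N^C$ in each step.

\begin{thebibliography}{99}\small
\bibitem{BBNR} M. Berkooz, N. Brukner, V. Narovlansky, A. Raz, \emph{Multi-trace correlators in the SYK model and non-geometric wormholes}, arXiv:2104.03336.
\bibitem{YLX} Y.-Z. You, A. Ludwig, C. Xu, \emph{Sachdev-Ye-Kitaev model and thermalization on the boundary of many-body localized fermionic symmetry protected topological states}, arXiv:1602.06964.
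\bibitem{Cotler} J. Cotler et al., \emph{Black holes and random matrices}, arXiv:1611.04650.
\bibitem{FTW} R. Feng, G. Tian, D. Wei, \emph{Spectrum of SYK model}, arXiv:1801.10073; \emph{Spectrum of SYK model II: central limit theorem}, arXiv:1806.05714.
\bibitem{BC} L. Benigni, G. Cipolloni, \emph{Local law and delocalization for the Sachdev-Ye-Kitaev model}, arXiv:2608.03771.
\bibitem{BBvH} A. Bandeira, M. Boedihardjo, R. van Handel, \emph{Matrix concentration inequalities and free probability}, Invent. Math. 234 (2023).
\bibitem{CDBBT} C.-F. Chen, A. Dalzell, M. Berta, F. Brand\~ao, J. Tropp, \emph{Sparse random Hamiltonians are quantumly easy}, arXiv:2302.03394.
\bibitem{EKS} L. Erd\H{o}s, T. Kr\"uger, D. Schr\"oder, \emph{Random matrices with slow correlation decay}, Forum Math. Sigma 7 (2019).
\bibitem{AB} A. Altland, D. Bagrets, \emph{Quantum ergodicity in the SYK model}, arXiv:1712.05073.
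\bibitem{GHST} H. Gharibyan, M. Hanada, S. Shenker, M. Tezuka, \emph{Onset of random matrix behavior in scrambling systems}, arXiv:1803.08050.
\bibitem{JV} Y. Jia, J. Verbaarschot, \emph{Spectral fluctuations in the Sachdev-Ye-Kitaev model}, arXiv:1912.11923.
\bibitem{vSW} P. von Soosten, S. Warzel, \emph{Random characteristics for Wigner matrices}, Electron. Commun. Probab. 24 (2019).
\bibitem{CEHK} G. Cipolloni, L. Erd\H{o}s, J. Henheik, O. Kolupaiev, \emph{Gaussian fluctuations in the equipartition principle for Wigner matrices}, Forum Math. Sigma 11 (2023).
\bibitem{Hastings} M. Hastings, \emph{Random unitaries give quantum expanders}, arXiv:0706.0556.
\bibitem{BKM} A. Basu, P. Kothari, S. Midha, \emph{Sharp bounds on ground state energy of the SYK model}, arXiv:2607.27185.
\bibitem{LY} B. Landon, H.-T. Yau, \emph{Convergence of local statistics of Dyson Brownian motion}, Commun. Math. Phys. 355 (2017), arXiv:1504.03605.
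\bibitem{Tropp} J. Tropp, \emph{An introduction to matrix concentration inequalities}, Found. Trends Mach. Learn. 8 (2015).
\bibitem{Pisier} G. Pisier, \emph{Probabilistic methods in the geometry of Banach spaces}, Lecture Notes in Math. 1206 (1986).
\bibitem{VM} V. Vatutin, V. Mikhailov, \emph{Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles}, Theory Probab. Appl. 27 (1982).
\bibitem{Tao} T. Tao, \emph{The asymptotic distribution of a single eigenvalue gap of a Wigner matrix}, Probab. Theory Relat. Fields 157 (2013).
\end{thebibliography}

\end{document}
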